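\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}{\mathbf v}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Failure of small data stabilization]{Failure of small data stabilization for the locally damped cubic Schr\"odinger equation with non-trapping $C^k$ metrics in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the defocusing cubic Schr\"odinger equation with a damping term $ia(x)y$, where $a\ge0$ is smooth and vanishes on some ball. The domain is either $\R^N$, with $a$ a positive constant near infinity, or a smooth bounded domain, with $a$ positive on the boundary. For every $k\ge2$ and $N\ge3k+6$ we construct a non-trapping $C^k$ metric, Euclidean outside that ball, for which the linear equation is exponentially stable but the nonlinear equation is not locally exponentially stable in the energy space. There are smooth data of norm $R_n\to0$ such that every weak solution satisfying the energy inequality keeps almost all of its mass up to time $R_n^{-n}$. For $N\ge4$ we also obtain a $C^\infty$ metric with large data, $R_n\to\infty$, that survive up to time $R_n^n$. The solutions are thin beams which cross themselves and are confined by four-wave mixing.
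\end{abstract}

\maketitle

\section{Introduction}

Our subject is the damped defocusing cubic Schr\"odinger equation
\begin{equation}\label{nls}
\begin{cases}
i\partial_ty+\Delta_gy-|y|^2y+ia(x)y=0&\text{in }\Omega\times(0,\infty),\\
y=0\ \text{ on }\partial\Omega,\qquad y(0)=y_0,
\end{cases}
\end{equation}
where $\Delta_g$ is the Laplace--Beltrami operator of a metric $g$. In optics, $g$ describes an inhomogeneous medium, the cubic term is the Kerr effect, and $a$ is an absorption coefficient. If every ray reaches the absorbing region, linear waves decay exponentially. Since the nonlinearity is repulsive, one expects the same of \eqref{nls}, at least when the energy is small. We show that this is false for some $C^k$ metrics in high dimensions.

\subsection{Assumptions}
The following are in force in the whole paper. We have $N\ge4$, and $a\in C^\infty(\overline\Omega)$ is nonnegative. One of the following holds:
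\begin{itemize}
\item $\Omega\subset\R^N$ is a smooth bounded domain and $a>0$ on $\partial\Omega$;
\item $\Omega=\R^N$ and $a$ is a positive constant outside a compact set.
\end{itemize}
The damping is localized: $a=0$ on an open ball $B\Subset\Omega$.

Metrics on $\R^N$ are at least $C^2$ and are Euclidean outside $B$. A metric is \emph{non-trapping} if it has no bounded complete geodesic. By compactness, every unit speed geodesic then meets $\{a>0\}$ within a fixed time. This is the geometric control condition (GCC).

\subsection{A short account of earlier work}
Lebeau \cite{Leb} showed that GCC suffices for the control of the linear equation. For the defocusing equation, exponential stabilization on bounded sets of $H^1$ was proved by Dehman, G\'erard and Lebeau \cite{DGL} on surfaces, and by Laurent \cite{Lau} on some three-manifolds. They use a nonlocal damping and assume GCC and unique continuation. Loyola \cite{Loy} removed the second assumption. For the damping $ia(x)y$ on $\mathbb T^N$, $N\le3$, acting near the faces of a fundamental cube, Le Balc'h and Martin \cite{LM} obtained decay constants independent of the data. These results are energy-subcritical and use Strichartz or Bourgain estimates.

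Cavalcanti, Corr\^ea, \"Ozsar\i, Sep\'ulveda and V\'ejar-Asem \cite{CCOSV} proposed to dispense with such estimates. They construct weak solutions by Yosida approximation, for all powers and all dimensions. For the Euclidean metric, under a multiplier condition and $|\nabla a|^2\lesssim a$, they state that the mass decays exponentially, with constants depending on $\|y_0\|_{H^1}$. Multiplier arguments on manifolds appear in \cite{YNC}. Multiplier conditions are strictly stronger than GCC \cite{Mil}.

The closest negative results known to us are linear. Observability can be destroyed by H\"older coefficients \cite{CZ}, and, under GCC, by smooth time-dependent potentials \cite{FLL,LLZZ}. Nonlinear quasimodes on a stable closed geodesic were constructed in \cite{Tho}; there the rays themselves are trapped.

\subsection{Motivation}
The statement in \cite{CCOSV} has no restriction on the dimension but a strong one on the geometry. In \cite{DGL,Lau,Loy} it is the other way round. This raises the question whether GCC gives exponential decay on bounded sets of the energy space in every dimension. We answer it negatively for $C^k$ metrics, for each finite $k$. The failure occurs on every ball around zero, however small. It is not caused by non-uniqueness: the data are smooth, and the conclusion holds for all weak solutions which satisfy the energy inequality.

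\subsection{Main result}
Let $\X=H^1_0(\Omega)\cap L^4(\Omega)$, with the sum of the two norms, and
\[
E_0(y)=\tfrac12\|y\|_{L^2}^2,\qquad E_1(y)=\tfrac12\|\nabla y\|_{L^2}^2+\tfrac14\|y\|_{L^4}^4 .
\]
Gradients and integrals refer to the metric under discussion. We write $\|\cdot\|$ for the $L^2$ norm, and $\langle\cdot,\cdot\rangle$ for the real scalar product and the associated dualities.

\begin{definition}
An \emph{admissible weak solution} of \eqref{nls} is a function $y\in L^\infty_{\rm loc}([0,\infty);\X)\cap C([0,\infty);L^2)$ with $y(0)=y_0$, which solves the equation in $\X'$ and satisfies, for all $t\ge0$,
\begin{equation}\label{ei}
E_1(y(t))+\int_0^t\!\!\int_\Omega\Big(a|\nabla y|^2+a|y|^4+\Re(\bar y\,\nabla a\cdot\nabla y)\Big)\le E_1(y_0).
\end{equation}
\end{definition}

Such a solution exists for every $y_0\in\X$. Indeed, the Yosida approximations of \cite[Section 2]{CCOSV} satisfy the corresponding identity, and their limits satisfy \eqref{ei} by lower semicontinuity and local compactness in $L^2$.

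\begin{theorem}[Small data]\label{main}
Let $k\ge2$ and $N\ge3k+6$. There is a non-trapping $C^k$ metric $g$, Euclidean outside $B$ and $C^\infty$ outside a curve, with the following properties.
\begin{enumerate}
\item[(i)] The linear equation $i\partial_ty+\Delta_gy+iay=0$ is exponentially stable in $L^2$ and in $H^1_0$.
\item[(ii)] There are nonzero smooth $y_{0,n}\in\X$ with $R_n:=\|y_{0,n}\|_\X\to0$ such that every admissible weak solution of \eqref{nls} with datum $y_{0,n}$ satisfies
\begin{equation}\label{stay}
\inf_{\theta\in\R}\|y(t)-e^{i\theta}y_{0,n}\|_\X\le\tfrac1n\|y_{0,n}\|_{L^2}
\end{equation}
for $0\le t\le R_n^{-n}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
For this metric, let $R>0$, and select in any way one admissible weak solution for each $y_0$ with $\|y_0\|_\X\le R$. None of the following holds uniformly over the selected solutions:
\begin{enumerate}
\item[(a)] $E_0(y(t))\le\Phi(t)E_0(y_0)$, with $\Phi(t)\to0$ as $t\to\infty$;
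\item[(b)] $\|y(t)\|_\X\le Ct^{-\alpha}$, with $C,\alpha>0$;
\item[(c)] $\int_0^T\!\int_\Omega|y|^2\le C\int_0^T\!\int_\Omega a|y|^2$, with $C,T>0$.
\end{enumerate}
\end{corollary}

For (a) and (b), evaluate \eqref{stay} at $t=R_n^{-n}$. For (c), use also the mass identity $\int_0^T\!\int a|y|^2=E_0(y_0)-E_0(y(T))$.

The same construction gives a smooth metric if large data are allowed.

\begin{theorem}[Smooth metric, large data]\label{smooth}
Let $N\ge4$. There are a non-trapping $C^\infty$ metric, Euclidean outside $B$ and satisfying {\rm(i)}, and smooth data with $R_n=\|y_{0,n}\|_\X\to\infty$, such that every admissible weak solution with datum $y_{0,n}$ satisfies \eqref{stay} for $0\le t\le R_n^n$.
\end{theorem}

The mechanism is as follows. Let $e_0,\dots,e_3$ be unit vectors pointing to the vertices of a regular tetrahedron, so that $\sum e_j=0$. Three real standing beams which cross in the directions $e_1,e_2,e_3$ generate, through the cubic term, a fourth beam in the direction $e_0$. We let the metric widen this beam and lead it back through its birthplace three times, so that it plays the part of the three original beams. It then ends in a mirror copy of the same arrangement. The ray which carries the beam escapes at both ends, but the beam does not follow it.

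\subsection{Orientation}
The proof has five steps.
\begin{itemize}
\item[Step 1:] We build a smooth non-trapping metric which contains infinitely many disjoint self-crossing geodesic segments (Section \ref{s2}).
\item[Step 2:] Near one segment we construct a standing wave of wavelength $h$, with error $O(h^\infty)$ (Section \ref{s3}). The expansion is that of multiphase weakly nonlinear geometric optics, see \cite{CDS}. We treat the metric as an unknown, which makes the amplitude equations triangular.
\item[Step 3:] This wave may be unstable, and an error $O(h^\infty)$ is too large for Gronwall's inequality. A conformal deformation which preserves the wave makes its linearization invertible (Section \ref{s4}). Moving eigenvalues monotonically is an idea familiar from \cite{Weg}.
\item[Step 4:] An iteration in the manner of Neishtadt \cite{Nei} then makes the error exponentially small. A relative energy estimate, of the kind used in \cite{Str}, controls all admissible weak solutions (Section \ref{s5}).
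\item[Step 5:] We add up perturbations of the metric with disjoint supports, as is done for rough coefficients in \cite{CZ}.
\end{itemize}

\section{The background metric and linear decay}\label{s2}

Regard $e_0,\dots,e_3$ as vectors of $\R^3\subset\R^N$, with $e_j\cdot e_l=-1/3$ for $j\neq l$. Let $\pi_j$ be the orthogonal projection onto $e_j^\perp$. Since $\sum e_l\otimes e_l$ is $4/3$ times the projection onto $\R^3$,
\begin{equation}\label{frame}
\sum_{l\ne j}|\pi_lx|^2\ge\tfrac53|\pi_jx|^2,\qquad\text{with equality on }\R^3\cap e_j^\perp.
\end{equation}

\begin{lemma}\label{forms}
There is $\xi\in\R^3$, lying in no plane spanned by two of the $e_j$, such that the quadratic forms
\[
Q_j(x)=\frac{|\pi_jx|^2}{|\pi_j\xi|^2}\quad(j=1,2,3),\qquad Q=Q_1+Q_2+Q_3,\qquad Q_0(x)=\min_{t\in\R}Q(x+te_0)
\]
satisfy $Q_j(\xi)=1$, $Q_j\le Q$ and $Q_j\le\sum_{l\ne j}Q_l$ for $j=0,\dots,3$.
\end{lemma}

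\begin{proof}
On the segment from $e_0$ to $e_0+e_1$ we have $(e_j\cdot\xi)^2\le|\xi|^2/3$ for $j\ge1$. Near this segment the number $Q_0(\xi)$ is a continuous function of $\xi$. It is $0$ at $e_0$. At $e_0+e_1$ the four lengths $|\pi_j\xi|$ agree, so it is $5/3$ by \eqref{frame}.

The segment lies in the closure of the open convex cone $\{\sum c_je_j:c_0>c_1>c_2>c_3\}$, which meets none of the planes. Moving the segment slightly into the cone, we find $\xi$ there with $Q_0(\xi)=1$ and $(e_j\cdot\xi)^2\le\frac25|\xi|^2$ for $j\ge1$. Normalize $|\xi|=1$. Then $|\pi_jx|^2\le Q_j(x)\le\frac53|\pi_jx|^2$ for $j\ge1$, and $Q_0(x)\ge|\pi_0x|^2$ by \eqref{frame}. Using \eqref{frame} again gives $Q_j\le\sum_{l\ne j}Q_l$ for $j\ge1$. The other assertions are immediate.
\end{proof}

The form $Q$ is positive definite, and $Q_j$ has kernel $\R e_j$ and is even in $x_N$. Let $q_*=(1,0,\dots,0)\in\R^{N-1}$. As $N\ge4$, there are isomorphisms $\Lambda_j:\R^{N-1}\to e_j^\perp$ with
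\[
Q_j(\Lambda_jq)=|q|^2,\qquad\Lambda_jq_*=\pi_j\xi,\qquad\det(e_j,\Lambda_j)>0,
\]
which send the last basis vector of $\R^{N-1}$ to a positive multiple of the last basis vector of $\R^N$. Put
\[
s_j=4j-16,\qquad x_j(s,q)=(s-s_j)e_j+\Lambda_jq .
\]

Take two copies $D_\pm$ of the open unit ball of $\R^N$ and a thin tube $\mathcal T=\{|s|\le33/2,\ |q|<q_0\}$. Whenever $|x_j(s,q)|<1$, identify $(s,q)$ with $x_j(s,q)\in D_-$, and $(-s,q)$ with $x_j(s,q)\in D_+$. For small $q_0$ the result is a manifold $X$ made of two balls and seven handles. The natural map $\Psi:\mathcal T\to X$ is an immersion which passes four times through each ball.

We give $X$ the metric which is Euclidean on $D_\pm$ and equals $ds^2+\gamma_s$ on $\mathcal T$. Here $\gamma_s=\gamma_{-s}$ is a smooth family of scalar products on $\R^{N-1}$ with $\gamma_s(q,q)=|\Lambda_jq|^2$ for $|s-s_j|\le1$. For small $\lambda$, the curves
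\[
\Gamma_\lambda=\{\Psi(s,\lambda q_*):|s|\le33/2\}
\]
are geodesic segments. Inside $D_\pm$ they run along the lines $\lambda\xi+\R e_j$. By the choice of $\xi$ they are pairwise disjoint.

\begin{lemma}\label{nontrap}
There is a smooth non-trapping metric $g_0$ on $\R^N$, Euclidean outside some ball, which contains an isometric copy of a neighborhood of $\Gamma_0$ in $X$.
\end{lemma}

\begin{proof}
The reflection $x_N\mapsto-x_N$, $q_{N-1}\mapsto-q_{N-1}$ is an isometry of $X$. Its fixed set is a two-sided hypersurface containing $\Gamma_0$. This hypersurface is an orientable union of two balls and seven handles, of dimension $N-1\ge3$. So a neighborhood of $\Gamma_0$ in it embeds in $S^{N-1}$: place the balls, join them by disjoint arcs, and thicken the arcs.

In Fermi coordinates near $\Gamma_0$ the metric of $X$ is $dr^2+\bar\sigma_r$, with $\bar\sigma_r$ even in $r$. Extend $\bar\sigma_r$ to a smooth even family of metrics on $S^{N-1}$, for $|r|\le r_0<1$. Then $\partial_r\bar\sigma_r\ge-C|r|\bar\sigma_r$ for some $C>0$.

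A geodesic contained in $\Gamma_0$ is part of the prolongation of $\Gamma_0$, which leaves $\Gamma_0$ at its endpoints. So $\Gamma_0$ contains no complete geodesic of $\bar\sigma_0$. By compactness, neither does some closed neighborhood $K\subset S^{N-1}$. Let $\psi\ge0$ be smooth on $S^{N-1}$, zero near $\Gamma_0$ and positive outside $K$. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ near $0$. For $0<\eta<r_0/2$ put
\[
\sigma_r^\eta=\exp\big(C(1-\chi(r/\eta))r|r|+r\psi\big)\bar\sigma_r,\qquad \sigma^0_r=\exp(Cr|r|+r\psi)\bar\sigma_r .
\]
Then $\partial_r\sigma^0_r\ge(C|r|+\psi)\sigma_r^0$. Extend these families to $r\in(-1,\infty)$, independently of $\eta$, so that the $r$-derivative is positive definite for $|r|\ge r_0$, and so that they equal $(1+r)^2$ times the round metric near $-1$ and near $\infty$. This is possible because $(1+r)^2$ tends to $0$ and to $\infty$ at the two ends. With $|x|=1+r$ we obtain metrics $g^\eta=dr^2+\sigma^\eta_r$ on $\R^N$. They are smooth for $\eta>0$, and converge in $C^1$ to the $C^{1,1}$ metric $g^0$.

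Along a geodesic $(r,\vartheta)$ of $g^0$ we have $\ddot r=\frac12\partial_r\sigma^0_r(\dot\vartheta,\dot\vartheta)$, so $r$ is convex. On a bounded complete geodesic $r$ would be constant. This forces $r=0$ and $\psi=0$, so the geodesic would lie in $K$, which is impossible. If $g^\eta$ had bounded complete geodesics for a sequence $\eta\to0$, they would lie in a fixed ball, and a subsequence would converge to one for $g^0$. Hence $g_0=g^\eta$ has the required properties for small $\eta>0$.
\end{proof}

A translation and a dilation move the non-Euclidean part of $g_0$ into a compact subset of $B$. This multiplies the metric near $\Gamma_0$ by a constant. The constant only rescales the parameter $h$ below, and we ignore it. For a metric $g$ we write
\[
P=-h^2\Delta_g-1 .
\]

\begin{lemma}\label{obs}
There are $C,h_0>0$ and an open $C^2$ neighborhood $\mathcal U$ of $g_0$ such that every $g\in\mathcal U$ is non-trapping, satisfies
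\begin{equation}\label{res}
\|v\|\le C\big(h^{-1}\|Pv\|+\|\sqrt a\,v\|\big),\qquad v\in H^2\cap H_0^1,\quad 0<h\le h_0,
\end{equation}
and has property {\rm(i)} of Theorem \ref{main}.
\end{lemma}

\begin{proof}
Non-trapping is an open condition, by the compactness argument just used. If \eqref{res} fails for all choices of $C,h_0,\mathcal U$, there are sequences $g\to g_0$ in $C^2$, $h\to0$, and $v$ with $\|v\|=1$, $\|Pv\|=o(h)$ and $\|\sqrt av\|\to0$.

Take $\chi\in C_c^\infty(\Omega)$ such that $a\ge c>0$ near the support of $1-\chi$. By Caccioppoli's inequality $h\nabla v\to0$ in $L^2$ on the support of $\nabla\chi$. Hence $\|\chi v\|\to1$ and $\|P(\chi v)\|=o(h)$. A semiclassical measure of $\chi v$ is therefore a compactly supported probability measure on the unit cosphere bundle of $g_0$.

This measure is invariant under the geodesic flow of $g_0$, by the usual commutator argument \cite[Chapter 5]{Zw}. The dependence of $g$ on $h$ does no harm. Indeed, the coefficients of $h^2(\Delta_g-\Delta_{g_0})$, as a polynomial in $h\partial$, tend to zero in $C^1$, so its commutator with $\operatorname{Op}_h(b)$, $b\in C_c^\infty$, contributes $o(h)$. An invariant measure with compact support contradicts Lemma \ref{nontrap}.

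Now fix $g\in\mathcal U$, and let $f=(-\Delta_g-\mu-ia)v$ with $\mu\in\R$. Then $\|\sqrt av\|^2\le\|f\|\|v\|$. We claim that $\|v\|\le C\|f\|$ uniformly in $\mu$. For large $\mu$ this follows from \eqref{res}, and for $\mu\le-1$ it is obvious. A failure for bounded $\mu$ would give, by compactness, an eigenfunction vanishing on $\{a>0\}$, against elliptic unique continuation. The Gearhart--Pr\"uss theorem \cite{Pr} gives exponential stability in $L^2$. It follows in the domain $H^2\cap H_0^1$ of the generator, and in $H^1_0$ by interpolation.
\end{proof}

We take $\mathcal U$ so small that its metrics are uniformly equivalent and bounded in $C^2$.

\section{Approximate standing waves}\label{s3}

From now on $h$ runs through a sequence tending to zero. A family of functions is \emph{moderate} if each of its Sobolev norms is bounded by some power of $1/h$. It is \emph{negligible} if each of them is $O(h^\infty)$. By interpolation, a moderate family which is $O(h^\infty)$ in $L^2$ is negligible. A family of metrics $g$ is moderate if $g-g_0$ is.

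\begin{proposition}\label{quasi}
Let $\lambda$ be small and $0<\delta<1/3$. For a sequence $h\to0$ there are smooth metrics $g=g_0+\varkappa$ and smooth real functions $\phi$, with $\varkappa$ and $\phi$ supported within distance $Ch^\delta$ of $\Gamma_\lambda$, such that:
\begin{enumerate}
\item[(a)] $\|\varkappa\|_{C^k}\le h^{1-(k+1)\delta-o(1)}$ for every $k$;
\item[(b)] $r:=P\phi+\phi^3$ is negligible;
\item[(c)] $\|(h\partial)^\alpha\phi\|_\infty\le h^{(1-\delta)/2-o(1)}$ for every $\alpha$, and $\|\phi\|^2=h^{1+(N-2)\delta+o(1)}$;
\item[(d)] if, along a subsequence, $v$ is real and moderate and $\phi(\phi\nabla v-v\nabla\phi)$ is negligible, then there are constants $c_h=O(h^{-C})$ with $v-c_h\phi=O(h^\infty)$ uniformly on $\{|\phi|\ge h\}$.
\end{enumerate}
\end{proposition}

The proof occupies this section.

\subsection{Rescaling}
Move the origins of $x$ and $q$ to $\lambda\xi$ and $\lambda q_*$. This replaces $s_j$ by $s_j+\lambda e_j\cdot\xi$ in the formula for $x_j$, and leaves $\sum s_j$ unchanged. Put
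\[
w=h^\delta,\qquad\eps=h/w,\qquad\ell=(\log h)^2 .
\]
Divide all lengths by $w$, keeping the names $x,s,q,s_j$. Then $h^2\Delta_{g_0}=\eps^2\Delta_{\hat g}$, where $\hat g=ds^2+\gamma_{ws}$ has volume element $J(s)\,ds\,dq$. We work on
\[
\mathcal T_h=\{|s|\le L,\ |q|\le1\},\qquad L=|s_0|+1=O(1/w),
\]
and restrict $h$ to the sequence for which $\sum s_j\in2\pi\eps\mathbb Z$.

Let $\mathcal S$ be the class of families of functions, or tensors, whose derivatives of each order, including order zero, are bounded by a power of $\ell$ in these variables. A function on $\mathcal T_h$ is \emph{symmetric} if $f(-s,q)=\overline{f(s,q)}$. The whole construction is invariant under the reflection $s\mapsto-s$, which exchanges $D_-$ and $D_+$. We describe it for $s\le0$.

The part of $\mathcal T_h$ near $s=s_j$ is called the $j$th \emph{sheet}, and we write $f_j=f\circ x_j^{-1}$. All four $f_j$ are defined on a fixed ball $\mathcal V$ around $x=0$. Fix $\chi\in C_c^\infty(\mathcal V;[0,1])$ equal to $1$ near $0$. Fix $D\ge1$ such that the sheets overlap only where $|s-s_j|<D$. We also require that, for $|q|\le1$, the function $s\mapsto Q(x_0(s,q))$ attains its minimum, which is $|q|^2$, in $|s-s_0|<D$.

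\subsection{The leading amplitude}
Let $\chi_1\in C_c^\infty(\R;[0,1])$ equal $1$ on $[-D-1,D+1]$. For $s\le0$ define
\[
\Xi(x)=\ell^3e^{-\ell Q(x)},\qquad F(s,q)=\int_{-\infty}^sJ(s')\sum_{j=0}^3\chi_1(s'-s_j)\,\Xi(x_j(s',q))\,ds' .
\]
The function $F$ is positive on $\mathcal T_h$, nondecreasing in $s$, and independent of $s$ near $s=0$. We extend it evenly. We have
\begin{equation}\label{F}
F\le C\ell^3e^{-\ell|q|^2},\qquad
F\ge\begin{cases}c\,\ell^2e^{-\ell Q(x_0(s,q))},&-L\le s\le s_0+D,\\ c\,\ell^2e^{-\ell|q|^2},&s_0+D\le s\le0.\end{cases}
\end{equation}
The upper bound follows from $Q\ge Q_j$. For the lower bounds, integrate over an interval of length $1/\ell$ ending at $s$, or at the minimum point. Differentiating the integral and using \eqref{F}, we see that $\partial^\alpha F/F\in\mathcal S$ for all $\alpha$. Moreover $F$ is negligible where $|q|\ge1/2$ or $|s|\ge L-1/2$.

Put $I=F/J$. On $\mathcal V$, \eqref{F} and Lemma \ref{forms} give
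\begin{equation}\label{ratio}
I_0I_1I_2I_3\ge c\,\ell^2\,\Xi^2,\qquad\prod_{l\ne j}I_l\le C\ell^7I_j\quad(j=0,\dots,3).
\end{equation}
Hence
\[
\theta=-\chi\arcsin\frac{\Xi}{6\sqrt{I_0I_1I_2I_3}}
\]
is well defined and belongs to $\mathcal S$, with $\theta=O(1/\ell)$. Let $A$ be the symmetric function equal to $\sqrt Ie^{i\theta}$ on the sheet $0$, and to $\sqrt I$ elsewhere in $s\le0$. Set $\Pi=A_0A_1A_2A_3$. Then
\begin{equation}\label{Pi}
\partial^\alpha A/A\in\mathcal S,\qquad\Pi/I_j\in\mathcal S,\qquad6\Im\overline\Pi=\Xi\ \text{ where }\chi=1 .
\end{equation}
For $j\ne l$ the form $Q_j+Q_l$ is positive definite, so $A_jA_l$ is negligible where $\chi\ne1$.

\subsection{Oscillating terms}
In this subsection and the next, relations are understood modulo negligible functions. Let $\zeta=Ae^{is/\eps}$. Let $\Psi_*$ denote summation over the sheets, after multiplication by a cutoff which vanishes near $\partial\mathcal T_h$ and equals $1$ for $|q|\le1/2$, $|s|\le L-1/2$. A \emph{term} is a function of one of the forms
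\[
\Psi_*(f\zeta^m\bar\zeta^n),\qquad f\prod_{j=0}^3\zeta_j^{m_j}\bar\zeta_j^{n_j},
\]
of positive degree, with $f\in\mathcal S$. In the second form $f$ is supported in $\mathcal V$ or in its mirror image. The \emph{wave vector} of the term is $\kappa=(m-n)\,ds$ in the first case and $\kappa=\sum(m_j-n_j)e_j$ in the second.

Let $\mathcal M$ be the set of real, reflection invariant, finite sums of terms. It is closed under products. Let $\mathcal N\subset\mathcal M$ consist of the sums of terms with $|\kappa|\ne1$. For symmetric $f$ put $[f]=2\Re\Psi_*(f\zeta)$. We claim that
\begin{equation}\label{split}
\mathcal M=\{[f]:f\in\mathcal S\text{ symmetric}\}+\mathcal N .
\end{equation}
For integers $p_j$ we have $|\sum p_je_j|^2=\frac13\sum_{j<l}(p_j-p_l)^2$. Thus $|\kappa|=1$ forces $\kappa=\pm e_j$. Also $\zeta_0\zeta_1\zeta_2\zeta_3=\Pi$, by the choice of $h$. So a monomial with $\kappa=e_j$ is a product of factors $I_l$, $\Pi$, $\overline\Pi$ with either $\zeta_j$ or $\prod_{l\ne j}\bar\zeta_l=(\overline\Pi/I_j)\zeta_j$. Now \eqref{split} follows from \eqref{Pi}.

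The four tensors $e_l\otimes e_l$ are linearly independent. So there is a reflection invariant field $\Upsilon\in\mathcal S$ of quadratic forms on covectors of $\mathcal T_h$, with $\Upsilon(ds,ds)=1$, such that $\Upsilon(e_l,e_l)=\delta_{jl}$ on the $j$th sheet for $|s-s_j|\le D$. For real even $V$ put $G_V=\Psi_*(V\Upsilon)$. Then $G_V(ds,ds)=V$ on each sheet, except where $A$ is negligible. Thus the metric gives each of the four crossing beams its own potential.

For $G\in\mathcal S$ let $\Delta^G$ be the Laplacian of the metric with inverse $\hat g^{-1}+\eps G$, and put
\[
\mathcal R(u,G)=\eps^2\Delta^Gu+u-\eps u^3 .
\]
For a term $T$, the function $(\eps^2\Delta^G+1)T-(1-|\kappa|^2)T$ is $\eps$ times a sum of terms. Hence, for $u\in\mathcal M$ and $0<\beta\le1$:
\begin{equation}\label{nonres}
\begin{gathered}
\text{a part of $\mathcal R$ lying in $\beta\mathcal N$ can be removed by adding to $u$}\\
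\text{an element of $\beta\mathcal N$, at the cost of an error in $\eps\beta\mathcal M$.}
\end{gathered}
\end{equation}
Expanding the Laplacian and the cube, we find
\begin{equation}\label{first}
\mathcal R([1],G_V)\in\eps[\mathcal E(A,V)/A]+\eps\mathcal N+\eps^2\mathcal M,
\end{equation}
where
\[
\mathcal E(A,V)=2i\partial_sA+i\frac{\partial_sJ}JA-VA-3|A|^2A-6\chi\Big(A_j\sum_{l\ne j}|A_l|^2+\prod_{l\ne j}\bar A_l\Big).
\]
The last expression is read on the $j$th sheet. By \eqref{Pi}, $\mathcal E/A\in\mathcal S$ when $V\in\mathcal S$. Furthermore
\begin{equation}\label{flux}
\Im(\bar A\mathcal E)=J^{-1}\partial_s(J|A|^2)-6\chi\Im\overline\Pi .
\end{equation}
This vanishes where $\chi=1$ and is negligible elsewhere. Choose $V=\Re(\mathcal E(A,0)/A)$, so that $\Re(\bar A\mathcal E)=0$. Since $|\mathcal E|^2=|\mathcal E/A|\,|\bar A\mathcal E|$, the function $\mathcal E(A,V)$ is negligible.

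\subsection{Corrections of all orders}
Let $d\mathcal E$ be the real differential of $\mathcal E$ at $(A,V)$.

\begin{lemma}\label{lin}
For every symmetric $f\in\mathcal S$ there are a symmetric $b\in w^{-1}\mathcal S$ and a real even $V'\in w^{-1}\mathcal S$ such that $d\mathcal E(bA,V')-fA$ is negligible.
\end{lemma}

\begin{proof}
As $\mathcal E(A,V)$ is negligible, differentiating \eqref{flux} gives
\[
\Im\big(\bar A\,d\mathcal E(bA,V')\big)=J^{-1}\partial_s(2F\Re b)-6\chi\Im\Big(\overline\Pi\sum_l\bar b_l\Big).
\]
Put
\[
\Re b=\frac1{2F}\int_{-L}^sF\Im f\,ds' .
\]
This function is even, because $F\Im f$ is odd. It lies in $w^{-1}\mathcal S$, because $F$ is nondecreasing for $s\le0$, $\partial^\alpha F/F\in\mathcal S$ and $L=O(1/w)$. On the sheet $0$ put $\Im b=-\tan\theta\sum_l\Re b_l$, and put $\Im b=0$ elsewhere in $s\le0$. Then $\overline\Pi\sum\bar b_l$ is real, so $\Im(\bar A\,d\mathcal E)=I\Im f$. Finally take $V'=\Re(d\mathcal E(bA,0)/A-f)$. Then $\bar A(d\mathcal E-fA)$ is negligible and $(d\mathcal E-fA)/A\in w^{-1}\mathcal S$. We conclude as for $\mathcal E$.
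\end{proof}

Say that $(u,G)$ has \emph{accuracy} $\eta\le\eps$ if
\[
u\in[1]+\eps w^{-1}\mathcal M,\qquad G\in G_V+\eps w^{-1}\mathcal S,\qquad\mathcal R(u,G)\in\eps\eta\mathcal M .
\]
By \eqref{first} and \eqref{nonres} there is a pair of accuracy $\eps$. Given a pair of accuracy $\eta$, use \eqref{split} to write $\mathcal R\in-\eps\eta[f]+\eps\eta\mathcal N$, and take $b,V'$ from Lemma \ref{lin}. Then
\[
\mathcal R(u+\eta[b],\,G+\eta G_{V'})\in\eps\eta w^{-1}\mathcal N+\eps^2\eta w^{-2}\mathcal M .
\]
Indeed, the corrections have size $\eta w^{-1}$. Their leading resonant contribution is $\eps\eta[d\mathcal E(bA,V')/A]=\eps\eta[f]$, and their leading nonresonant contribution lies in $\eps\eta w^{-1}\mathcal N$. Every other contribution carries a further factor $\eps$, $\eps w^{-1}$ or $\eta w^{-1}$. By \eqref{nonres} we obtain a pair of accuracy $\eta\eps w^{-2}=\eta h^{1-3\delta}$.

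Since $\delta<1/3$, each step gains a fixed power of $h$. Let the number of steps tend to infinity sufficiently slowly as $h\to0$. We obtain $(u,G)$ with $G\in\mathcal S$, with $\mathcal R(u,G)$ negligible, and with
\begin{equation}\label{close}
|(\eps\partial)^\alpha(u-[1])|\le o(1)\,\mathcal A\quad\text{for every }\alpha,\qquad\text{where }\mathcal A=\sum_{\rm sheets}|A| .
\end{equation}
Put $\phi=\eps^{1/2}u$ and return to the original variables. Properties (a) and (b) follow, and so do the upper bounds in (c), since the support has volume $O(w^{N-1})$. For the lower bound on $\|\phi\|$, note that $u=2\sqrt I(\cos(s/\eps)+o(1))$ on the middle handle, and use \eqref{F}.

\subsection{Proof of (d)}
Consider the ring of moderate real families on $B$ modulo negligible ones. It has no nonzero nilpotent elements. In it, $f_1f_2=0$ implies $(\partial_if_1)f_2=0$: differentiate, and multiply by $(\partial_if_1)f_2$.

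Write $\phi_\alpha=\partial^\alpha\phi$, $v_\alpha=\partial^\alpha v$ and $W_{\alpha\beta}=\phi_\alpha v_\beta-\phi_\beta v_\alpha$. If $\phi W_{\alpha\beta}=0$, then all derivatives of $\phi$ annihilate $W_{\alpha\beta}$. Hence $W_{\alpha\beta}^2=0$, and so $W_{\alpha\beta}=0$. The hypothesis therefore gives $W_{0i}=0$. The identities
\[
\phi W_{\alpha\beta}=\phi_\alpha W_{0\beta}-\phi_\beta W_{0\alpha},\qquad W_{0,\alpha+i}=\partial_iW_{0\alpha}-W_{i\alpha}
\]
then show by induction that every $W_{\alpha\beta}$ is negligible.

At any point, $[1]$ is a sum of at most eight waves with distinct wave vectors. A polynomial of degree at most $7$ in $\eps\partial$ isolates any one of them, up to $o(1)\mathcal A$. By \eqref{close},
\[
\Sigma:=\sum_{|\alpha|\le7}\phi_\alpha^2\ge h^5\qquad\text{on }\mathcal G:=\Psi(\{F\ge h^3\}).
\]
On $\mathcal G$ put $c=\Sigma^{-1}\sum_{|\alpha|\le7}\phi_\alpha v_\alpha$. Then
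\[
\Sigma\,(v_\beta-c\phi_\beta)=\sum_{|\alpha|\le7}\phi_\alpha W_{\alpha\beta},\qquad
\Sigma\,\partial_ic=\sum_{|\alpha|\le7}\big(\phi_{\alpha+i}(v_\alpha-c\phi_\alpha)+\phi_\alpha(v_{\alpha+i}-c\phi_{\alpha+i})\big).
\]
Hence $v-c\phi$ and $\nabla c$ are $O(h^\infty)$ on $\mathcal G$.

A point with $|\phi|\ge h$ has a preimage $(s,q)$ at which $F\ge C^{-1}h^2$. Move $s$ to $0$, and then move $q$ radially to $0$. By the monotonicity of $F$ and \eqref{F}, the image of this path stays in $\mathcal G$. Its length in the original variables is bounded. So (d) holds with $c_h=c(\Psi(0,0))$. Proposition \ref{quasi} is proved.\qed

\section{Invertibility of the linearized problem}\label{s4}

For a metric $g$ and a real $\phi$ supported in $B$, put $L_-=P+\phi^2$ and $L_+=P+3\phi^2$. On real triples $\vv=(v_1,v_2,\mu)\in L^2\times L^2\times\R$ define
\begin{equation}\label{L}
\LL(g,\phi)\vv=\begin{pmatrix}L_+v_1+h^2av_2-\mu\phi\\ h^2av_1-L_-v_2+\langle v_2,\phi\rangle\phi\\-\langle v_1,\phi\rangle\end{pmatrix}.
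\end{equation}
This operator is self-adjoint on $(H^2\cap H_0^1)^2\times\R$. It is the linearization of the damped stationary equation, with a free frequency $\mu$ and with the mass and the phase fixed. Let $Y=H^{N+3}(\Omega)\cap H^1_0(\Omega)$.

\begin{proposition}\label{inv}
Let $k\ge2$ and $0<\delta<1/(k+1)$, and let $\phi$ be as in Proposition \ref{quasi}. Let $g'\in\mathcal U$ be smooth and equal to $g_0$ on a neighborhood $U\Subset B$ of $\Gamma_\lambda$. There are moderate metrics $\tilde g$ and moderate real functions $\tilde\phi$ supported in $U$ such that:
\begin{enumerate}
\item[(a)] $\tilde g=g'$ outside $U$, $\tilde g\to g'$ in $C^k$, and $\|\tilde\phi-\phi\|_Y\le h^{2N}$;
\item[(b)] $-h^2\Delta_{\tilde g}\tilde\phi-\tilde\phi+\tilde\phi^3$ is negligible;
\item[(c)] $\|\LL(\tilde g,\tilde\phi)^{-1}\|\le h^{-C}$ for some $C$ and all small $h$.
\end{enumerate}
\end{proposition}

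\begin{proof}
Let $g=g'+\varkappa$, which lies in $\mathcal U$ for small $h$, and let $\LL=\LL(g,\phi)$. We use repeatedly that $a\phi=0$, that $\|\phi\|\ge h^N$, and that $(h\partial)^\alpha\phi=o(1)$ uniformly.

\smallskip
\emph{Step 1: a deformation which preserves the wave.} Let $\nu=4/(N-2)$ and $m=(1-\tau\phi^4)^{1/2}$. We solve
\begin{equation}\label{rho}
h^2\frac{\Delta_g\rho}\rho-\rho^\nu+1=\phi^2-(1+\tau)m^2\rho^{\nu-2}\phi^2+h^2\frac{\Delta_gm}m-\frac{4\tau h^2\phi^2|\nabla\phi|^2}{m^2}
\end{equation}
in $B$, with $\rho=1$ on $\partial B$. The right side is $\phi^2$ times a bounded function, holomorphic in $(\rho,\tau)$ for $|\rho-1|,|\tau|<1/2$. The inverse of $\nu-h^2\Delta_g$ has norm at most $1/\nu$ on $L^\infty$. The contraction principle gives a solution, holomorphic in $|\tau|<1/2$, with $\|\rho-1\|_\infty\le C\|\phi\|_\infty^2$ and $\rho=1$ for $\tau=0$. Its derivative $\dot\rho$ at $\tau=0$ solves $(h^2\Delta_g-\nu+O(\phi^2))\dot\rho=O(\phi^2)$, so
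\begin{equation}\label{rhodot}
\|\dot\rho\|_\infty=o(1),\qquad\|\dot\rho\|\le C\|\phi\|_\infty\|\phi\| .
\end{equation}

For $0\le\tau\le1/4$, elliptic regularity shows that $\rho$ is moderate, uniformly in $\tau$. Off the support of $\phi$ we have $h^2\Delta_g(\rho-1)=(\nu+o(1))(\rho-1)$. Iterating Caccioppoli's inequality, $\rho-1$ is negligible outside any fixed neighborhood of $\Gamma_\lambda$. We cut it off there, so that $\rho=1$ outside $U$. Then \eqref{rho} holds up to a negligible error. Put
\[
g_\tau=\rho^\nu g,\qquad Tv=mv/\rho,\qquad\phi_\tau=\sqrt{1+\tau}\;T\phi .
\]
The adjoint $T^*:L^2(g_\tau)\to L^2(g)$ is multiplication by $m\rho^{1+\nu}$, and $\Delta_{g_\tau}=\rho^{-2-\nu}\operatorname{div}_g(\rho^2\nabla\,\cdot)$. Therefore
\[
T^*\Delta_{g_\tau}T=\operatorname{div}_g(m^2\nabla\,\cdot)+m\Delta_gm-m^2\Delta_g\rho/\rho .
\]
By \eqref{rho}, up to a negligible potential,
\begin{equation}\label{conj}
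T^*(-h^2\Delta_{g_\tau}-1+\phi_\tau^2)T=L_--\tau\mathcal D,
\end{equation}
where
\[
\mathcal D=-h^2\operatorname{div}_g(\phi^4\nabla\,\cdot)+\phi^4(\phi^2-1)+4h^2\phi^2|\nabla\phi|^2 .
\]
Using $h^2\Delta_g\phi=\phi^3-\phi-r$ we find
\begin{equation}\label{D}
\mathcal D\phi=\phi^4r,\qquad\langle\mathcal Dv,v\rangle=h^2\|\phi(\phi\nabla v-v\nabla\phi)\|^2+\int\phi^3rv^2 .
\end{equation}
By \eqref{conj} and the first identity, every pair $(g_\tau,\phi_\tau)$ satisfies (b).

Let $\mathbf T=\operatorname{diag}(T,T,1)$. Up to a bounded operator of norm $O(h^\infty)$, the operator $\mathbf T^*\LL(g_\tau,\phi_\tau)\mathbf T$ equals the operator $\LL_\tau$ with quadratic form
\begin{multline*}
\langle(L_--\tau\mathcal D+n_\tau)v_1,v_1\rangle-\langle(L_--\tau\mathcal D)v_2,v_2\rangle\\
+2h^2\langle av_1,v_2\rangle-2\mu\langle\psi_\tau,v_1\rangle+\langle\psi_\tau,v_2\rangle^2 .
\end{multline*}
Here $n_\tau=2(1+\tau)m^4\rho^{\nu-2}\phi^2$ and $\psi_\tau=\sqrt{1+\tau}\,m^2\rho^\nu\phi$. Thus $\LL_\tau=\LL+\tau\LL'+O(\tau^2)$, with a remainder bounded in operator norm, where
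\begin{equation}\label{Lprime}
\langle\LL'\vv,\vv\rangle=\langle(\dot n-\mathcal D)v_1,v_1\rangle+\langle\mathcal Dv_2,v_2\rangle-2\mu\langle\dot\psi,v_1\rangle+2\langle\phi,v_2\rangle\langle\dot\psi,v_2\rangle,
\end{equation}
\[
\dot n=(2+o(1))\phi^2,\qquad\dot\psi=(\tfrac12+\nu\dot\rho-\phi^4)\phi .
\]
We have $\|\LL'\vv\|\le C(\|\LL\vv\|+\|\vv\|)$.

\smallskip
\emph{Step 2: small eigenvalues move in one direction.} Let $\mathcal H_K$ be the spectral subspace of $\LL$ for $[-h^K,h^K]$. We claim that, for some $K$ and all small $h$,
\begin{equation}\label{pos}
\langle\LL'\vv,\vv\rangle\ge h^K\|\vv\|^2\qquad\text{for all }\vv\in\mathcal H_K .
\end{equation}
If not, along a subsequence there are unit vectors $\vv$ with $\langle\LL'\vv,\vv\rangle\le O(h^\infty)$ and $\LL^j\vv=O(h^\infty)$ for all $j\ge1$. By elliptic regularity, $\vv$ is moderate and the three rows of \eqref{L} are negligible. In the rest of this step we omit errors $O(h^\infty)$.

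Pairing the first two rows with $\phi$, and using the third, gives
\begin{equation}\label{mu}
\langle v_1,\phi\rangle=\langle v_2,\phi\rangle=0,\qquad|\mu|\,\|\phi\|=\frac{2|\langle\phi^3,v_1\rangle|}{\|\phi\|}\le2\|\phi\|_\infty\|\phi v_1\| .
\end{equation}
With \eqref{rhodot} this yields $|\mu\langle\dot\psi,v_1\rangle|\le o(1)\|\phi v_1\|^2$. Pairing the first row with $\phi^4v_1$ and using \eqref{mu} gives
\[
h^2\|\phi^2\nabla v_1\|^2\le o(1)\,h\|\phi^2\nabla v_1\|\,\|\phi v_1\|+o(1)\|\phi v_1\|^2 .
\]
Hence $|\langle\mathcal Dv_1,v_1\rangle|\le o(1)\|\phi v_1\|^2$. Now \eqref{Lprime} and \eqref{D} imply
\[
\langle\LL'\vv,\vv\rangle\ge\|\phi v_1\|^2+h^2\|\phi(\phi\nabla v_2-v_2\nabla\phi)\|^2 .
\]
So both functions on the right are negligible, and so is $\mu$.

Pair the first row with $v_2$ and the second with $v_1$, and add. The result is
\[
h^2\int a(v_1^2+v_2^2)=-2\int\phi^2v_1v_2=0 .
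\]
The first row now reads $Pv_1=0$, so $v_1=0$ by \eqref{res}. The second reads $L_-v_2=0$. Let $v=v_2-c_h\phi$, with $c_h$ from Proposition \ref{quasi}(d). Then $\sqrt a\,v=0$ and $\|Pv\|=\|\phi^2v\|\le h^2\|v\|$. By \eqref{res}, $v=0$. Since $\langle v_2,\phi\rangle=0$, we get $c_h=0$. Thus $\vv=O(h^\infty)$, a contradiction.

\smallskip
\emph{Step 3: the choice of $\tau$.} The first two components of $\LL'\vv$ are supported in $B$. On $\mathcal H_K$, \eqref{pos} therefore gives
\[
\|\vv\|\le Ch^{-K}\big(\|(v_1,v_2)\|_{L^2(B)}+|\mu|\big),\qquad\text{while}\quad\|(v_1,v_2)\|_{H^1}\le Ch^{-1}\|\vv\| .
\]
By the min-max principle and Weyl's bound for the Neumann Laplacian on $B$, we have $\dim\mathcal H_K\le Ch^{-N(K+1)}$.

Let $S\ge h^K$ be the compression of $\LL'$ to $\mathcal H_K$. Given $M$, choose $\tau\in[0,h^M]$ at distance at least $ch^{M+N(K+1)}$ from the eigenvalues of $-S^{-1/2}\LL S^{-1/2}$. Then $\LL+\tau S$ has an inverse on $\mathcal H_K$ of norm at most $Ch^{-M-K_1}$, where $K_1=K+N(K+1)$.

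Write $\LL_\tau$ in blocks with respect to $\mathcal H_K\oplus\mathcal H_K^\perp$, and take $M>K+K_1$. The block on $\mathcal H_K^\perp$ has an inverse of norm at most $2h^{-K}$. The off-diagonal blocks are $O(\tau)$. So the Schur complement is $\LL+\tau S+O(h^{2M-K})$, and its inverse has norm at most $Ch^{-M-K_1}$. This proves (c) for $(\tilde g,\tilde\phi)=(g_\tau,\phi_\tau)$.

Finally, $\rho-1$ and $\phi_\tau-\phi$ are $O(\tau)$ in $L^\infty$ and are moderate uniformly in $\tau$. For large $M$, (a) follows by interpolation and Proposition \ref{quasi}(a).
\end{proof}

\section{Long-lived solutions and proof of the theorems}\label{s5}

For a function $z$ put $\mathcal F_g(z)=i\partial_tz+\Delta_gz-|z|^2z+iaz$.

\begin{proposition}\label{slow}
Let $(g,\phi)$ be the pair $(\tilde g,\tilde\phi)$ of Proposition \ref{inv}, and let $M\ge1$. For small $h$ there is a smooth function $z=h^{-1}e^{-i\vartheta(t)}(\phi+v(t))$, with $\vartheta$ real and $z\in C^\infty(\R;Y)$, such that for $0\le t\le h^{-M}$
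\[
\|v\|_Y+\|\partial_tv\|_Y\le h^M,\qquad|\vartheta'|\le2h^{-2},\qquad\|\mathcal F_g(z)\|_Y\le\exp(-h^{-2M}).
\]
\end{proposition}

\begin{proof}
Put $\sigma=t/h^2$, $d\vartheta/d\sigma=1+\mu$, $v=v_1+iv_2$ and $r=P\phi+\phi^3$. Then
\begin{equation}\label{veq}
h^3e^{i\vartheta}\mathcal F_g(z)=i\partial_\sigma v+\big(\mu-P-|\phi+v|^2\big)(\phi+v)+ih^2av .
\end{equation}
Write $p=v_1^2+v_2^2$, and consider the following system for $\vv=(v_1,v_2,\mu)$:
\begin{equation}\label{sys}
\LL\vv=-\begin{pmatrix}r\\0\\0\end{pmatrix}-\partial_\sigma\begin{pmatrix}v_2\\v_1\\0\end{pmatrix}+\mathcal Q(\vv),\qquad
\mathcal Q(\vv)=\begin{pmatrix}\mu v_1-\phi(3v_1^2+v_2^2)-pv_1\\-\mu v_2+2\phi v_1v_2+pv_2\\\frac12\int p+h^2\int_0^\sigma\!\int ap\end{pmatrix}.
\end{equation}
The first two equations say that \eqref{veq} equals $-i\langle v_2,\phi\rangle\phi$. The third is the mass identity
\begin{equation}\label{mass}
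\tfrac12\|\phi+v\|^2+h^2\int_0^\sigma\!\!\int a|v|^2=\tfrac12\|\phi\|^2 .
\end{equation}

We extend these polynomial expressions to complex $v_1,v_2,\mu,\sigma$, and use the norm of $Y^2\times\mathbb C$. By Proposition \ref{inv} and elliptic regularity, there is $\beta=h^{-C}$ with the following two properties. First, $\LL^{-1}$ has norm at most $\beta$ on this space. Second, for $T\ge1$, the map $\mathcal Q$ has Lipschitz constant at most $\beta T\eta$ on holomorphic functions bounded by $\eta\le1$ on a disc $|\sigma|\le T'$, $T'\le4T$.

Let $T$ be a large fixed power of $1/h$. Put $n_*=\lfloor T/(4\beta)\rfloor$ and $\eta=2\beta\|r\|_Y=O(h^\infty)$. Starting from $\vv^0=0$, let $\LL\vv^{n+1}$ be the right side of \eqref{sys} evaluated at $\vv^n$. The iterates are polynomials in $\sigma$ with real smooth coefficients. Let $d_n$ be the supremum of $\|\vv^{n+1}-\vv^n\|$ on $|\sigma|\le(4-n/n_*)T$. Then $d_0\le\eta/2$. By Cauchy's inequality and induction,
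\[
d_n\le\Big(\beta^2T\eta+\frac{\beta n_*}T\Big)d_{n-1}\le\frac{d_{n-1}}2,\qquad1\le n\le n_* .
\]
Take $\vv=\vv^{n_*+1}$. On $|\sigma|\le T$, both $\vv$ and $\partial_\sigma\vv$ are $O(h^\infty)$. On the same disc, \eqref{sys} holds up to an error which, together with its $\sigma$-derivative, is $O(2^{-n_*})$.

It remains to remove the term $\langle v_2,\phi\rangle\phi$. For real $\sigma$, multiply \eqref{veq} by $\overline{\phi+v}$, integrate, and take the imaginary part:
\[
\frac d{d\sigma}\tfrac12\|\phi+v\|^2+h^2\int a|v|^2=-\langle v_2,\phi\rangle\langle\phi,\phi+v_1\rangle+O(2^{-n_*}).
\]
The left side is the derivative of the error in \eqref{mass}, so it is $O(2^{-n_*})$. Since $\langle\phi,\phi+v_1\rangle\ge h^{2N}$, we obtain $\|\mathcal F_g(z)\|_Y\le h^{-C}2^{-n_*}$. It suffices to take $T$ to be a large enough power of $1/h$.
\end{proof}

\begin{lemma}\label{ws}
Let $g\in\mathcal U$ and $z\in C^2([0,T];Y)$. Suppose that $f=\mathcal F_g(z)$ vanishes on $\partial\Omega$, and that on $[0,T]$
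\[
1+\|z\|_\infty+\|\partial_tz\|_\infty\le Z,\qquad\|f\|_{H^1}+\|f\|_\infty\le\eta\le1 .
\]
If $y$ is an admissible weak solution with $y(0)=z(0)$, then $d=y-z$ satisfies
\[
\|d(t)\|_{H^1}^2+\|d(t)\|_{L^4}^4\le C\eta^2e^{CZ^4t},\qquad0\le t\le T,
\]
where $C$ depends only on $\mathcal U$ and $a$.
\end{lemma}

\begin{proof}
With $E_1'(y)=-\Delta_gy+|y|^2y$, we have $\partial_ty=-iE_1'(y)-ay$ and $\partial_tz=-iE_1'(z)-az-if$. In particular $E_1'(z)$ vanishes on $\partial\Omega$. It belongs to $C^1([0,T];\X)$ and may be used as a test function. Set
\begin{align*}
H&=E_1(y)-E_1(z)-\langle E_1'(z),d\rangle\\
&=\tfrac12\|\nabla d\|^2+\int\Big(\tfrac12|z|^2|d|^2+\tfrac14\big(2\Re(\bar zd)+|d|^2\big)^2\Big)\ge\tfrac12\|\nabla d\|^2+\tfrac1{16}\|d\|_{L^4}^4 .
\end{align*}
Let $W=E_1'(y)-E_1'(z)-E_1''(z)d$, so that $|W|\le C(Z|d|^2+|d|^3)$. The space integral in \eqref{ei} is $\langle E_1'(y),ay\rangle$. Moreover
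\[
\frac d{dt}\big(E_1(z)+\langle E_1'(z),d\rangle\big)=\langle E_1'(z),\partial_ty\rangle+\langle E_1'(y)-E_1'(z)-W,\partial_tz\rangle .
\]
Insert the two equations, and subtract from \eqref{ei}. The terms pairing $E_1'(y)$ with $iE_1'(z)$ cancel, and we get
\[
H(t)\le\int_0^t\Big(\langle W,\partial_tz\rangle-\langle E_1'(y)-E_1'(z),ad-if\rangle\Big)\le C\int_0^t\Big(Z^4(H+\|d\|^2)+\eta^2\Big).
\]
Here we used $2|d|^3\le|d|^2+|d|^4$. Pairing the equation for $d$ with $d$ gives the same bound for $\|d(t)\|^2$. Gronwall's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{smooth}]
Choose small distinct $\lambda_n\downarrow0$. Choose pairwise disjoint neighborhoods $U_n\Subset B$ of the curves $\Gamma_{\lambda_n}$, accumulating only on $\Gamma_0$. We construct smooth metrics $g_n\in\mathcal U$, with $g_n=g_{n-1}$ outside $U_n$, together with data $y_{0,n}$ and numbers $\eta_n>0$. Put $\eta_0=1$.

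For Theorem \ref{main}, let $k_n=k$ and fix $\delta$ with
\begin{equation}\label{delta}
\frac3{N-2}<\delta<\frac1{k+1}.
\end{equation}
This is possible exactly when $N\ge3k+6$. For Theorem \ref{smooth}, let $k_n=n+1$, and take $\delta=1/(N+n)$ at the $n$th step.

Given $g_{n-1}$, apply Proposition \ref{inv} with $g'=g_{n-1}$, $U=U_n$ and $k=k_n$. Then apply Proposition \ref{slow} with $M=Nn+20$. For a small $h$, to be fixed, put $g_n=\tilde g$ and $y_{0,n}=z(0)$. We may assume that
\begin{equation}\label{cauchy}
\|g_n-g_{n-1}\|_{C^{k_n}}\le2^{-n}\min_{j<n}\eta_j .
\end{equation}
By Proposition \ref{quasi}(c),
\begin{equation}\label{size}
\|y_{0,n}\|^2=h^{-1+(N-2)\delta+o(1)},\qquad\|y_{0,n}\|_{H^1}^2+\|y_{0,n}\|_{L^4}^4\le h^{-3+(N-2)\delta-o(1)} .
\end{equation}
Under \eqref{delta} we therefore have $h^N\le\|y_{0,n}\|\le R_n\le1/n$ for small $h$. In the other case we have $n\le\|y_{0,n}\|\le R_n\le h^{-2}$. These bounds hold for the norms of every metric in $\mathcal U$. In both cases the time interval in the theorem is contained in $[0,h^{-M}]$.

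For each $h$ there is $\eta_n>0$ such that every metric $g$ with $\|g-g_n\|_{C^2}\le\eta_n$ lies in $\mathcal U$ and satisfies
\[
\|\mathcal F_g(z)\|_{H^1}+\|\mathcal F_g(z)\|_\infty\le C\exp(-h^{-2M})\qquad\text{on }[0,h^{-M}].
\]
Since $g=g_n$ outside $B$, the function $\mathcal F_g(z)$ still vanishes on $\partial\Omega$. Apply Lemma \ref{ws} with $Z=h^{-4}$. As $2M>M+16$, every admissible weak solution for $g$ with datum $y_{0,n}$ satisfies $\|y-z\|_\X\le h^M$ on $[0,h^{-M}]$, if $h$ is small. Hence
\[
\inf_\theta\|y(t)-e^{i\theta}y_{0,n}\|_\X\le Ch^{M-1}\le\tfrac1n\|y_{0,n}\|
\]
on this interval. Fix such an $h$ and the corresponding $\eta_n$. This completes the $n$th step.

By \eqref{cauchy}, the metrics $g_n$ converge to a metric $g$, in $C^k$ in the first case and in $C^\infty$ in the second. We have $\|g-g_n\|_{C^2}\le\eta_n$ for all $n$. So \eqref{stay} holds for $g$ and every $n$. Also $g\in\mathcal U$, so $g$ is non-trapping and satisfies (i), by Lemma \ref{obs}. Near a point outside $\Gamma_0$ only finitely many changes were made, so $g$ is smooth there.
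\end{proof}

\section{Final conclusions}

The table compares our results with the nonlinear results quoted in the introduction.

\begin{center}\small
\begin{tabular}{|p{2.2cm}|p{2.3cm}|p{4.1cm}|p{4.7cm}|}
\hline
Source&Dimension&Geometry&Conclusion\\\hline
\cite{DGL,Lau,Loy}&$N=2,3$&GCC; surfaces and some three-manifolds; nonlocal damping&exponential decay on bounded sets of $H^1$\\\hline
\cite{LM}&$N\le3$&flat torus, damping near the faces of a cube&exponential decay of the energy for all data, uniformly\\\hline
\cite{CCOSV}&all $N$&Euclidean, multiplier condition&exponential decay of the mass, constants depending on $\|y_0\|_{H^1}$\\\hline
Theorem \ref{main}&$N\ge3k+6$, $k\ge2$&a non-trapping $C^k$ metric&no uniform exponential or polynomial decay on any ball of $\X$ around $0$\\\hline
Theorem \ref{smooth}&$N\ge4$&a non-trapping $C^\infty$ metric&the half-life of the mass is not polynomially bounded in $\|y_0\|_\X$\\\hline
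\end{tabular}
\end{center}

\medskip
Thus a decay theorem that covers all dimensions and $C^k$ metrics needs a geometric hypothesis stronger than GCC, such as a multiplier condition. Our theorems make no claim about the Euclidean metric.

The relation between $N$ and $k$ comes from \eqref{delta}. The beam must be thin to have small energy, and it must be wide for the correction of the metric to be small in $C^k$. We do not know whether Theorem \ref{main} holds with a $C^\infty$ metric, or in the supercritical dimensions $5\le N\le11$. Our results concern uniformity with respect to the data. They leave open whether each individual solution eventually decays exponentially.

\end{document}
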